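# The Minimax Value of Timely Information in Learning with Asynchronous Labels

Claude

*Autonomous unpublished manuscript*

In many data streams one half of an example, its feature or its label, is seen at once, and the other half arrives late. A delay of $d$ rounds raises the worst-case regret from $\sqrt T$ to $\sqrt{dT}$. We determine how much of this increase the timely half can remove, for every finite set of predictors and every dominated convex class of data distributions.

Let $\omega_d(\tau)$ be the largest change in the risk differences that $d$ timely halves detect with advantage at most $\tau$. The minimax regret has order $\sqrt T+\sqrt{dT}\,\omega_d(\frac12\sqrt{d/T})$ for oblivious streams and $\sqrt T+\sqrt{dT}\,\omega_d(\frac12)$ for adaptive ones. The constants do not depend on $T$, on $d$, or on what is seen early. For compact classes, delay is therefore asymptotically free against oblivious streams exactly when the timely half identifies the risk differences, however weakly. Up to logarithms, the characterization extends to random, unbounded and content-dependent delays of both halves.

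Additional Key Words and Phrases: Data streams, Delayed feedback, Minimax regret, Modulus of continuity

## 1 INTRODUCTION

A learner that works on a stream often acts before its latest examples are complete. A lender reads an application today and learns of a default much later. A server receives an alarm before the recording that explains it. If the learner waits for complete examples, a delay of $d$ rounds multiplies its regret by $\sqrt d$ [23].

Qian, Zhang, Zhao and Zhou [19] formulated *learning with asynchronous labels*, in which either half of an example may come first. Their algorithm LACH converts the timely half into a hint $h_t$ for the gradient $\nabla_t$. Up to logarithms, its regret is at most of order $(d\sum_t\|\nabla_t-h_t\|_2^2)^{1/2}$. This shows that accurate hints help. It does not say whether a given stream admits a useful hint, which hint is best, or whether an inaccurate hint is worth anything.

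We answer these questions by determining the minimax regret. The answer depends on a test between two distributions. Suppose the stream can switch between two laws that favor different predictors and whose timely halves look alike. Then the learner must pay for the delay. We show that this is the only obstruction. The contributions are the following.

1. For a fixed delay, we find the minimax regret against both oblivious and adaptive streams, with no logarithmic gap in $T$ or $d$ (Theorem 1). The two rates can differ polynomially.
2. We derive a dichotomy for oblivious streams. Asymptotically, the timely half removes either the whole factor $\sqrt d$ or none of it (Corollary 2).
3. We extend the characterization, up to logarithms, to arbitrary arrival processes (Theorem 3).
4. For a fixed delay and oblivious streams, we show that a finite list of candidate classes can replace knowledge of the true class (Theorem 4).

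Section 2 reviews earlier work and Section 3 defines the problem. Sections 4, 5 and 6 contain the algorithms, the results and the proofs. Section 7 works out an example, and Section 8 concludes.

## 2 RELATED WORK

**Delayed Feedback.** Weinberger and Ordentlich [23] introduced interleaved learners and lower bounds that repeat a loss over a block. We use both ideas. Later work treats random and adversarial delays [14, 20, 21]. In these models the loss of a pending example is entirely hidden.

**Hints and Proxies.** Flaspohler et al. [10] and Bar-On and Mansour [3] bound the regret through the errors of estimates of pending losses. Esposito et al. [7] recently gave an optimistic bound for arbitrary unknown delays. Consider a hint whose error has mean of size $b$ and variance $v\ge1$, and ignore the dependence on the predictor set.

- The bounds of [7, 19] have order $\sqrt{dT(b^2+v)}$.
- The bound of [3] has order $\sqrt{T(1+db+\sqrt{dv})}$.
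- For oblivious streams, our Lemma 2 gives $\sqrt T+b\sqrt{dT}+\sqrt{dv}$, plus the range of the hint.

In our bound the variance does not multiply $T$. On the other hand, [7, 10, 19] cover general convex losses, while we compete with finitely many predictors. Particular timely signals have also been studied, including proxies in a factored model [17], intermediate states in bandits [8], and unlabeled data under label shift [2].

**Moduli of Continuity.** Two-point moduli govern the offline estimation of linear functionals over convex classes [6, 15, 18]. Our hints adapt the duality argument of Polyanskiy and Wu [18] to tests with a small advantage. Lemma 3 is an elementary relative of recent estimates for the total variation between product measures [1, 22].

**Borrowed Tools.** Our linear update is a centered form of Prod [4, 12]. Mixing with an anchor follows fixed share [13], and the shifted grids are due to Chan [5]. The adaptive adversary hides its sign much as the informed trader does in Kyle's model [16].

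## 3 PROBLEM FORMULATION

Each round generates a *record* $Z$, which contains a feature, a label and possibly their delays. The *view* $V_n(Z)$ is what has reached the learner when the record is $n$ rounds old. We only require that $V_n$ be a measurable function of $V_{n+1}$. Thus either half may come first, and delays may be random, infinite or dependent on the content. A *fixed delay* $d$ means that $V_1=\dots=V_d$ is the timely half and $V_{d+1}(Z)=Z$.

There are $N\ge2$ predictors, with losses $\ell(Z)\in[0,1]^N$ and risks $\ell(P)=\mathbb E_P\ell(Z)$. A class $\mathcal P$ of laws describes how the stream may vary. For instance, label shift fixes the law of the feature given the label and leaves the label law free.

> **Protocol.** The horizon $T\ge2$, the losses, the views and $\mathcal P$ are known. For $t=1,\dots,T$:
> 1. The learner sees $V_{t-s}(Z_s)$ for all $s<t$ and chooses a distribution $p_t$ over predictors.
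> 2. The adversary chooses $P_t\in\mathcal P$, and $Z_t$ is drawn from $P_t$.

An *oblivious* adversary fixes $P_1,\dots,P_T$ in advance, so the records are independent. An *adaptive* adversary may let $P_t$ depend on $Z_1,\dots,Z_{t-1}$. The regret is
$$\mathrm{Reg}_T=\mathbb E\Big[\sum_t\langle p_t,\ell(P_t)\rangle-\min_i\sum_t\ell_i(P_t)\Big],$$
and $\mathcal R_T$ denotes its minimax value. By the Azuma–Hoeffding maximal inequality, replacing $\ell(P_t)$ with $\ell(Z_t)$ changes the regret by at most $\sqrt{T\log N}$.

Throughout, $\|z\|=\max_iz_i-\min_iz_i$, and $c,C$ are positive universal constants that may change between occurrences. Let $\mathrm{TV}_n(P,Q)$ be the total variation distance between $n$ independent copies of $V_n(Z)$ under $P$ and under $Q$. Define
$$\omega_n(\tau)=\sup\{\|\ell(P)-\ell(Q)\|:\ P,Q\in\mathcal P,\ \mathrm{TV}_n(P,Q)\le\tau\}.$$
For $1\le n\le T$, set
$$\Omega_n=\sqrt{nT}\,\omega_n(\tau_n),\qquad \tau_n=\begin{cases}\frac12\sqrt{n/T}&\text{(oblivious)},\\[2pt] \frac12&\text{(adaptive)}.\end{cases}$$
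Unless an adversary is specified, each statement holds for both, with the corresponding $\tau_n$. Finally, let $D=\sup_{P,Q\in\mathcal P}\|\ell(P)-\ell(Q)\|\le2$.

## 4 PROPOSED METHOD

For a distribution $q$ and $a\in\mathbb R^N$, we write the exponential and linear updates as
$$q^a_i=\frac{q_ie^{-a_i}}{\langle q,e^{-a}\rangle},\qquad (q\odot a)_i=q_i\big(1-a_i+\langle q,a\rangle\big).$$
The second is a distribution whenever $\|a\|\le1$.

### 4.1 Constructing the Hints

Fix $n$, and put $\omega=\omega_n(\tau_n)$, $\Lambda_n=4n\omega/\tau_n$ and $\theta_i(P)=\ell_i(P)-\ell_1(P)$. Among functions $g$ of $V_n$ with $|g|\le1$, let $g_i$ minimize the supremum over $P,Q,R\in\mathcal P$ of
$$F_i(g;P,Q,R)=\frac{\theta_i(P)-\theta_i(Q)-\Lambda_n(\mathbb E_Pg-\mathbb E_Qg)}{3\omega}+n\,\mathbb E_Rg^2. \tag{1}$$
This is a convex program. Given any fixed $P_0\in\mathcal P$, the hint $h^{(n)}$ has coordinates $\Lambda_n(g_i-\mathbb E_{P_0}g_i)+\theta_i(P_0)$. If $\omega=0$, we take $g_i=0$.

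### 4.2 Handling a Fixed Delay

The first algorithm uses each hint only within its own block, so that noise does not accumulate.

> **Algorithm 1.** Input: a hint $h$ computed from the timely half, and a step size $\lambda$.
> 1. Cut time into blocks of $d$ rounds, the last possibly shorter. Set $\eta=\lambda/4$.
> 2. At the start of a block, form the anchor $q\propto\exp(-\eta\sum_s\ell(Z_s))$. The sum runs over earlier blocks of the same parity, whose records are complete.
> 3. Play $q$ in the first round of the block. Within the block, update
> $$p_{s+1}=\tfrac d{d+1}\,\big(p_s\odot\lambda h(Z_s)\big)+\tfrac1{d+1}\,q.$$

### 4.3 Handling Arbitrary Arrivals

In general, information arrives on many time scales, and we use one hint for each. Let $J=\lceil\log_2T\rceil$, and let $K\in\{J+2,J+3\}$ be odd. Put $\epsilon=1/K$ and $\delta=c_0\epsilon$, where $c_0$ is a small universal constant.

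**Scheduling.** Take $K$ copies of the dyadic tree on $[0,2^{J+1})$. A node of height $j$ is an interval $[m2^j,(m+1)2^j)$. In tree $k\in\{0,\dots,K-1\}$, round $t$ has position $t-1+k2^J/K$. Assign $t$ to the first tree in which its position is at distance at least $2^j/(2K)$ from $2^j\mathbb Z$ for all $j=0,\dots,J$.

Such a tree exists. Since $K$ is odd, the numbers $k2^{J-j}/K$ run through all multiples of $1/K$ modulo one. Each $j$ therefore excludes at most one tree, and $K>J+1$.

We identify a node with the rounds assigned to it. Rounds in sibling nodes of height $j$ are at least $n_j=\lceil2^j/K\rceil\le T$ apart.

**Updating.** We use an exponential update that is linearized on coordinates that barely move. Given $q$ and $a$, let $\phi_i=\log(q_i^a/q_i)$ and
$$U(q,a)_i=\begin{cases}q_i(1+\phi_i+\chi)&\text{if }|\phi_i|\le2\delta,\\ q_i^a&\text{otherwise}.\end{cases}$$
The constant $\chi\in[0,4\delta^2]$ makes the coordinates sum to one. It is zero if the first case never occurs.

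> **Algorithm 2.** Input: a step size $\eta$. Set $\eta_j=\eta(1+\epsilon)^{3(J+1-j)}\le e^3\eta$.
> 1. Give each root the uniform distribution.
> 2. For a node $I$ of height $j+1$ with left child $I'$ and right child $I''$, define
> $$q_{I'}=q_I,\qquad q_{I''}=U\Big(q_I,\ \eta_{j+1}\sum_{s\in I'}h^{(n_j)}(Z_s)\Big).$$
> 3. In round $t$, play the distribution of its leaf.

The gaps between siblings ensure that every required view has arrived.

### 4.4 Handling an Unknown Class

Suppose that the delay is fixed and that the stream stays in one of $\mathcal P_1,\dots,\mathcal P_M$. Let $h^m$ be the hint $h^{(d)}$ of $\mathcal P_m$.

> **Algorithm 3.** Input: a step size $\eta$. Use the blocks and anchors of Algorithm 1 with this $\eta$. For each parity, keep a distribution $\pi$ on $\{1,\dots,M\}$, initially uniform.
> 1. Number the rounds of a block from $1$. Start from $w^m_{1,i}=0$ and update
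> $$w^m_{s+1,i}=w^m_{s,i}+2\eta\big(1+\tfrac sd\big)\big(1-4(w^m_{s,i})^2\big)g^m_{s,i},\qquad g^m_{s,i}=\langle q,h^m(Z_s)\rangle-h^m_i(Z_s).$$
> 2. Play $p_s=q\odot(-\sum_m\pi_mw^m_s)$.
> 3. When the records of the block are complete, compute $r_{s,i}=\langle q,\ell(Z_s)\rangle-\ell_i(Z_s)$ and $Y^m=\sum_{i,s}q_iw^m_{s,i}r_{s,i}$. Multiply $\pi_m$ by $1+\eta Y^m$ and normalize.

## 5 THEORETICAL RESULT

**Assumption 1.** The class $\mathcal P$ is convex and is dominated by a probability measure.

**Assumption 2.** Each predictor is the unique risk minimizer under some $P\in\mathcal P$.

Convexity says that the adversary may randomize within a round. Assumption 2 can be arranged by deleting, one at a time, the predictors that violate it. This leaves $\min_i\ell_i(P)$ unchanged, and our lower bounds also hold for learners that use the deleted predictors. If only one predictor remains, the problem is trivial.

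**Definition 1.** Let $\kappa\in(0,1]$. The problem is *$\kappa$-balanced* if the following holds for all $P,Q\in\mathcal P$, with $z=\ell(P)-\ell(Q)$. There are $\alpha\in(0,1]$, $R\in\mathcal P$ and predictors $i,j$, both optimal under $\alpha\frac{P+Q}2+(1-\alpha)R$, such that $\alpha(z_i-z_j)\ge\kappa\|z\|$.

Section 6.3 shows that Assumptions 1 and 2 imply balance for some $\kappa>0$. This number depends only on the set of risk vectors, and not on the views, the delays or $T$. For zero-one loss and a class closed under flipping a binary label, $\kappa=1/2$ works.

We first state the quality of the hints and the guarantee for a given hint.

**Lemma 1.** *Under Assumption 1, the hint $h=h^{(n)}$ exists. For all $P\in\mathcal P$ and all $i$,*
$$\|\mathbb E_Ph-\ell(P)\|\le\frac{18\,\Omega_n}{\sqrt{nT}}\le36,\qquad \mathrm{Var}_P(h_i)\le\frac{3\Lambda_n^2}n,\qquad |h_i-\mathbb E_Ph_i|\le2\Lambda_n.$$
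*Here $\Lambda_n=8\Omega_n$ in the oblivious case and $\Lambda_n=8\Omega_n\sqrt{n/T}$ in the adaptive case.*

**Lemma 2.** *Let the delay be fixed. Suppose that $\|\mathbb E_Ph-\ell(P)\|\le b$ and $\mathrm{Var}_P(h_i)\le v$ for all $P$ and $i$, and that $\|h\|\le B$ with $B\ge1$. If $\lambda\le c/(B+\sqrt{dv})$, then Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le C\Big(\frac{\log N}\lambda+\lambda T\mathcal E\Big),\qquad \mathcal E=\begin{cases}1+db^2&\text{(oblivious)},\\ 1+db^2+v&\text{(adaptive)}.\end{cases}$$

Together they attain the minimax rate.

**Theorem 1.** *Under Assumptions 1 and 2, every $\kappa$-balanced problem with fixed delay $1\le d\le T$ satisfies*
$$c\kappa^2\big(D\sqrt T+\Omega_d\big)\ \le\ \mathcal R_T\ \le\ C\big(\sqrt T+\Omega_d\big)\log N.$$

**Proof Sketch.** For the lower bound, a hidden sign chooses between two laws in each block. The best predictor gains about $\omega\sqrt{dT}$ from the random walk of the signs. A learner that guesses the current sign with advantage $\tau$ recovers about $\omega\tau T$, so an oblivious adversary needs $\tau\approx\sqrt{d/T}$. An adaptive adversary can cancel whatever the learner has inferred, and a constant $\tau$ suffices.

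For the oblivious upper bound, we let the comparator move with the noise of the hints. Its mean stays fixed, and so does its expected loss. The noise then only multiplies the divergence between comparator and learner by $1+O(1/d)$ per round. The pull toward the anchor cancels this factor. □

Below, $\asymp$ hides factors that depend only on $N$ and the set of risk vectors.

**Corollary 2.** *In the setting of Theorem 1, fix $\mathcal P$ and the timely half, and let $\omega_*=\lim_{\tau\downarrow0}\omega_1(\tau)$. Against oblivious streams, for every $d$,*
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\sqrt T}\ \asymp\ \limsup_{T\to\infty}\frac{\mathcal R_T}{\sqrt T}\ \asymp\ 1+\omega_*\sqrt d.$$
*If $\mathcal P$ is compact in total variation, then $\omega_*=0$ if and only if the law of the timely half determines all differences $\ell_i(P)-\ell_j(P)$.*

**Remark 1.** Against adaptive streams, Theorem 1 gives $\mathcal R_T/\sqrt T\asymp1+\sqrt d\,\omega_d(1/2)$. Here $\omega_d(1/2)$ is the usual two-point rate for estimating risk differences from $d$ timely halves. Removing the delay thus requires estimation at the parametric rate $d^{-1/2}$, whereas identifiability suffices against oblivious streams.

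For a general arrival process, the worst time scale determines the regret.

**Theorem 3.** *Under Assumptions 1 and 2, every $\kappa$-balanced problem with arbitrary views satisfies*
$$c\kappa^2\max_{n\le T}\Omega_n\ \le\ \mathcal R_T\ \le\ C\log^4(NT)\max_{n\le T}\Omega_n.$$

This includes the i.i.d. delays of [19], with either half arriving first and with no moment condition.

**Theorem 4.** *Let the delay $d\le T$ be fixed, and let $\mathcal P_1,\dots,\mathcal P_M$ satisfy Assumption 1. Put $\Omega=\sqrt T+\max_m\Omega_d(\mathcal P_m)$. On every oblivious stream contained in one of these classes, Algorithm 3 with $\eta=c/(\Omega+d)$ satisfies*
$$\mathrm{Reg}_T\le C(\Omega+d)\log(NM).$$

**Remark 2.** Our algorithms choose $p_t$ before seeing any part of $Z_t$. The lower bounds also cover learners that first see the current feature, provided every $P\in\mathcal P$ has a Bayes rule among the predictors.

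## 6 PROOF

### 6.1 Preliminary

Pinsker's inequality gives
$$|\langle p-u,z\rangle|\le\|z\|\sqrt{\mathrm{KL}(u\|p)/2}. \tag{2}$$
The *mix loss* is
$$\mathrm{mix}_\eta(q,G)=-\tfrac1\eta\log\langle q,e^{-\eta G}\rangle=\min_u\big\{\langle u,G\rangle+\tfrac1\eta\mathrm{KL}(u\|q)\big\},$$
with minimizer $q^{\eta G}$. For uniform $q$ it is at most $\min_iG_i+(\log N)/\eta$. Direct calculation and Hoeffding's lemma give
$$\mathrm{mix}_\eta(q,G+G')=\mathrm{mix}_\eta(q,G)+\mathrm{mix}_\eta(q^{\eta G},G'),\qquad \langle q,G\rangle\le\mathrm{mix}_\eta(q,G)+\tfrac\eta8\|G\|^2. \tag{3}$$

For two laws $P,Q$, put $W=(P+Q)/2$. Write their laws on $V_n$ as $(1+f)W$ and $(1-f)W$, where $|f|\le1$. With $g$ ranging over functions of $V_n$, define
$$\rho(P,Q)=\sup\{n\mathbb E_W[fg]:\ |g|\le1,\ n\mathbb E_Wg^2\le1\}.$$

**Lemma 3** (Testing)**.**

*(a) $\mathrm{TV}_n(P,Q)\le4\rho(P,Q)$.*

*(b) If $\mathrm{TV}_n(P,Q)\le1/2$, then $\rho(P,Q)\le12\,\mathrm{TV}_n(P,Q)$.*

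*(c) For convex $\mathcal P$, $0<\tau\le1/2$ and $0<s\le1$, we have $\omega_n(s\tau)\ge s\,\omega_n(\tau)/48$ and $\omega_n(\tau)\ge D\tau/(4\sqrt n)$. In particular, $\Omega_T\ge D\sqrt T/8$.*

*Proof.* (a) We may assume $0<\rho<1/4$. Let $g$ be $f/\rho$ clipped to $[-1,1]$, so that $fg\ge\rho g^2$. If $m=n\mathbb E_Wg^2$ exceeded one, testing with $g/\sqrt m$ would give $\rho\ge\rho\sqrt m$. Hence $g$ is feasible. With $A=\{|f|>\rho\}$, this yields
$$n\mathbb E_W[f^2\mathbf 1_{A^c}]/\rho+n\mathbb E_W[|f|\mathbf 1_A]\le\rho.$$
Let $f_1=f\mathbf 1_{A^c}-\mathbb E_W[f\mathbf 1_{A^c}]$. Then $|f_1|<1$, $\mathbb E_Wf_1^2\le\rho^2/n$ and $\mathbb E_W|f-f_1|\le2\rho/n$. By subadditivity, the $n$-fold product of $(1+f_1)W$ is within $\rho$ of that of $(1+f)W$ in total variation. By the $\chi^2$ bound, it is within $\frac12(e^{\rho^2}-1)^{1/2}\le\rho$ of that of $W$. The same holds with $-f$, and (a) follows.

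(b) Take a feasible $g$ with $m=\mathbb E_W[fg]>0$. Let $S_k$ be the sum of $k$ independent copies of $g-\mathbb E_Wg$. Its increments are bounded by $2$, with mean $m$ under $P$ and $-m$ under $Q$. Under both laws, $\mathrm{Var}(S_n)\le2$. If $nm\ge4$, Chebyshev's inequality for the sign of $S_n$ gives $\mathrm{TV}_n\ge3/4$. So $nm<4$.

Let $\nu$ be the first $k$ with $|S_k|\ge8$, capped at $n$. By Kolmogorov's inequality, $\nu=n$ with probability at least $7/8$ under either law. Since $|S_\nu|\le10$, Wald's identity gives
$$\tfrac74nm\le m(\mathbb E_P\nu+\mathbb E_Q\nu)=\mathbb E_PS_\nu-\mathbb E_QS_\nu\le20\,\mathrm{TV}_n.$$

(c) Shrinking a pair toward its midpoint scales $\rho$ and $\ell(P)-\ell(Q)$ by the same factor. For the first claim, shrink by $s/48$ and apply (b) and (a). For the second, shrink by $\tau/(4\sqrt n)$ and use (a) together with $\rho\le\sqrt n$. □

**Lemma 4** (Moving Comparator)**.** *Let $u,p$ be distributions with $p$ positive, and let $a$ be fixed. Let $\xi$ be a centered random vector with $\mathbb E\xi_i^2\le v$ for all $i$. If $\|\xi\|\le1/2$ and $\|a+\xi\|\le1/2$, then $\mathbb E[u\odot\xi]=u$ and*
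$$\mathbb E\,\mathrm{KL}\big(u\odot\xi\,\|\,p\odot(a+\xi)\big)\le(1+4v)\mathrm{KL}(u\|p)-\langle p-u,a\rangle+2\|a\|^2.$$

*Proof.* Write the updated coordinates as $u_iA_i$ and $p_iB_i$. Then $\mathbb EA_i=1$, $B_i\ge1/2$, and
$$m_i:=A_i-B_i=\langle u-p,\xi\rangle+a_i-\langle p,a\rangle.$$
We have $A_i\log(A_i/B_i)\le A_im_i/B_i\le m_i+2m_i^2$. The expected divergence is therefore at most
$$\mathrm{KL}(u\|p)+\langle u-p,a\rangle+2\mathbb E\langle u-p,\xi\rangle^2+2\|a\|^2.$$
Finally, $\mathbb E\langle u-p,\xi\rangle^2\le v\|u-p\|_1^2\le2v\,\mathrm{KL}(u\|p)$, by the inequalities of Minkowski and Pinsker. □

### 6.2 Proof of Lemma 1

If $\omega=0$, then $D=0$ by Lemma 3(c), and the constant hint works. Assume $\omega>0$. We first show that $\inf_gF_i(g;P,Q,R)\le3$ for each triple.

Put $\Delta=\theta_i(P)-\theta_i(Q)$. If $\Delta\le3\omega$, take $g=0$. Otherwise, let $W=(P+Q+R)/3$ and $s=\omega/\Delta<1/3$. The laws $W\pm s(P-Q)$ belong to $\mathcal P$, and their values of $\theta_i$ differ by $2\omega$. By the definition of $\omega$, their distance $\mathrm{TV}_n$ exceeds $\tau_n$. Lemma 3(a) then supplies $g$ with
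$$|g|\le1,\qquad n\mathbb E_Wg^2\le1,\qquad ns(\mathbb E_Pg-\mathbb E_Qg)\ge\tau_n/4.$$
For this $g$, the first term of (1) is nonpositive and the second is at most $3$.

Fan's minimax theorem [9] permits exchanging a minimum and a supremum when the function is convex and lower semicontinuous on a compact convex set in the first variable, and concave on a convex set in the second. We apply it to the unit ball of $L_\infty$ of the dominating law of $V_n$, with the weak* topology. The function $F_i$ is affine in $(P,Q,R)$. It is convex and lower semicontinuous in $g$, because $\mathbb E_Rg^2=\sup_\psi\mathbb E_R[2\psi g-\psi^2]$ over bounded $\psi$.

Hence a minimizer $g_i$ exists and satisfies $F_i\le3$ for all triples. Taking $P=Q$ gives $n\mathbb E_Rg_i^2\le3$. Dropping the second term shows that $\theta_i(P)-\Lambda_n\mathbb E_Pg_i$ varies by at most $9\omega$ over $\mathcal P$. Thus $|\mathbb E_Ph_i-\theta_i(P)|\le9\omega$, and the three bounds follow. □

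### 6.3 Proof of the Lower Bounds

**Balance.** By Assumption 2, there are $\gamma\in(0,1]$ and laws $R^i\in\mathcal P$ under which predictor $i$ beats all others by at least $\gamma$. With $\alpha=\gamma/2$, predictor $i$ remains optimal under $\alpha\frac{P+Q}2+(1-\alpha)R^i$.

Let $i^+$ maximize $z_i$ and let $i^-$ minimize it. As $R$ moves along the segment from $R^{i^+}$ to $R^{i^-}$, each predictor is optimal on a closed, possibly empty, interval. These intervals cover the segment. So there is a chain of at most $N$ predictors from $i^+$ to $i^-$ in which consecutive members are optimal together. Some consecutive pair has $z_i-z_j\ge\|z\|/N$, and $\kappa=\gamma/(2N)$ works.

Under label-flip symmetry, take $\alpha=1/2$ and let $R$ be the flip of $(P+Q)/2$. All predictors then tie, and $\kappa=1/2$ works.

**A common inequality.** Fix $n\le T$ and $P,Q\in\mathcal P$. Take $z,\alpha,R,i,j$ from Definition 1, and put
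$$W=\alpha\tfrac{P+Q}2+(1-\alpha)R,\qquad \nu=\alpha\tfrac{P-Q}2,\qquad \ell^*=\ell_i(W)=\ell_j(W).$$
Then $W+\vartheta\nu\in\mathcal P$ for $|\vartheta|\le1$. By data processing, $\mathrm{TV}_n(W+\nu,W-\nu)\le\mathrm{TV}_n(P,Q)$.

Form $k=\lfloor T/n\rfloor\ge T/(2n)$ blocks of length $n$, each with an independent uniform sign $\zeta$. The adversary plays $P_t=W+\vartheta_t\nu$, where $\mathbb E\vartheta_t=0$, and $\vartheta_t=0$ after the last block. Let $\mathcal I_t$ contain the learner's randomness, everything about earlier blocks, and $V_n(Z_s)$ for the earlier rounds of the current block. This includes all that the learner knows. Write $\bar\vartheta_t=\mathbb E[\vartheta_t\mid\mathcal I_t]$ and $X=\sum_t\vartheta_t$.

Given $\mathcal I_t$, the record $Z_t$ has law $W+\bar\vartheta_t\nu\in\mathcal P$. With $z_0=(\max z+\min z)/2$, the learner's conditional expected loss is therefore at least
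$$\min_l\ell_l(W+\bar\vartheta_t\nu)\ge\ell^*+\tfrac\alpha2z_0\bar\vartheta_t-\tfrac14\|z\||\bar\vartheta_t|.$$
This is the only property of the learner that we use. It also holds with deleted predictors and in the setting of Remark 2.

The comparator loses at most $T\ell^*+\frac\alpha2\min(z_iX,z_jX)$. Since $\mathbb EX=0$, averaging over the signs gives
$$\mathcal R_T\ge\frac{\|z\|}4\Big(\kappa\,\mathbb E|X|-\sum_t\mathbb E|\bar\vartheta_t|\Big). \tag{4}$$

**Oblivious streams.** Take any pair with $\mathrm{TV}_n(P,Q)\le\frac\kappa4\sqrt{n/T}$, and let $\vartheta_t$ be the sign of its block. Then $\mathbb E|\bar\vartheta_t|$ is the total variation distance between the laws of the block's earlier views under the two signs. It is at most $\mathrm{TV}_n(P,Q)$. Khintchine's inequality gives $\mathbb E|X|\ge n\sqrt{k/2}\ge\sqrt{nT}/2$. By (4) and Lemma 3(c),
$$\mathcal R_T\ge\tfrac\kappa{16}\sqrt{nT}\,\omega_n(\kappa\tau_n/2)\ge c\kappa^2\Omega_n.$$

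**Adaptive streams.** Take any pair with $\mathrm{TV}_n(P,Q)\le1/12$, and let $f=d\nu/dW$ on $V_n$. Lemma 3(b) gives $\rho(W+\nu,W-\nu)\le1$. It follows that $n\mathbb E_Wf^2\le1$, since otherwise $f/(n\mathbb E_Wf^2)^{1/2}$ would be a feasible test of value above one.

Within a block, set $m_t=\mathbb E[\zeta\mid\mathcal I_t]$ and $\vartheta_t=(\zeta-m_t)/2$. Then $\bar\vartheta_t=0$, so $Z_t$ has conditional law $W$. By Bayes' rule, $m_t$ starts at zero and obeys
$$m_{t+1}=m_t+\tfrac12(1-m_t^2)f(Z_t).$$
For fixed signs, this defines an adaptive adversary. Summing the martingale variances gives $\mathbb Em_t^2\le1/4$, and hence $\mathbb E[\zeta\vartheta_t]=(1-\mathbb Em_t^2)/2\ge3/8$.

The block sums $X_1,\dots,X_k$ are thus independent and centered, with $\mathbb E|X_l|\ge3n/8$. Symmetrization and Khintchine's inequality give
$$\mathbb E|X|\ge\tfrac1{2\sqrt2}\,\mathbb E\Big(\sum_lX_l^2\Big)^{1/2}\ge\tfrac3{32}\sqrt{nT}.$$
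By (4) and Lemma 3(c), $\mathcal R_T\ge c\kappa\sqrt{nT}\,\omega_n(1/12)\ge c\kappa\,\Omega_n$.

This proves the lower bound of Theorem 3. Taking $n=d$ and $n=T$, and using $\Omega_T\ge D\sqrt T/8$, proves that of Theorem 1. □

### 6.4 Proofs of Lemma 2, Theorem 1 and Corollary 2

Condition on the records before a block, and number its rounds $1,\dots,k$, where $k\le d$. Write $h_s=h(Z_s)$, $\mu_s=\mathbb E_{P_s}h$ and $\widehat G=\sum_s\ell(Z_s)$. We claim that
$$\mathbb E\sum_s\langle p_s,\ell(P_s)\rangle\le\mathbb E\,\mathrm{mix}_{\lambda/4}(q,\widehat G)+C\lambda k\mathcal E. \tag{5}$$
In both cases we control the bias through (2). For every distribution $u$,
$$\lambda\langle p_s-u,\ell(P_s)-\mu_s\rangle\le\frac{\mathrm{KL}(u\|p_s)}{2d}+\frac{\lambda^2db^2}4. \tag{6}$$

**Oblivious streams.** Fix a distribution $u$, and define a random comparator by
$$u_1=u,\qquad u_{s+1}=\tfrac d{d+1}\big(u_s\odot\lambda(h_s-\mu_s)\big)+\tfrac1{d+1}u.$$
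Then $\mathbb Eu_s=u$. Put $\Phi_s=\mathbb E\,\mathrm{KL}(u_s\|p_s)$. Joint convexity of the divergence and Lemma 4 give
$$(1+\tfrac1d)\Phi_{s+1}\le(1+4\lambda^2v)\Phi_s-\lambda\mathbb E\langle p_s-u_s,\mu_s\rangle+2\lambda^2(1+b)^2+\tfrac1d\Phi_1.$$
The choice of $\lambda$ ensures $4\lambda^2v\le1/(2d)$. Adding (6) for $u_s$, we obtain
$$\lambda\mathbb E\langle p_s-u_s,\ell(P_s)\rangle\le(1+\tfrac1d)(\Phi_s-\Phi_{s+1})+\tfrac1d\Phi_1+C\lambda^2\mathcal E.$$
Since $P_s$ is not random, $u_s$ may be replaced with $u$ on the left. The right sides sum to at most $3\,\mathrm{KL}(u\|q)+C\lambda^2k\mathcal E$. Minimizing over $u$ proves (5) with $G=\sum_s\ell(P_s)$ in place of $\widehat G$. Jensen's inequality and Hoeffding's lemma give $\mathrm{mix}_\eta(q,G)\le\mathbb E\,\mathrm{mix}_\eta(q,\widehat G)+\eta k/8$, and (5) follows.

**Adaptive streams.** Here we argue pathwise, for all $u$ at once. Let $\psi_{s,i}=\langle p_s,h_s\rangle-h_{s,i}$, with conditional mean $\bar\psi_{s,i}$ given the past. Let $\Phi_s=\mathrm{KL}(u\|p_s)$. Convexity gives
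$$(1+\tfrac1d)\Phi_{s+1}\le\Phi_s-\langle u,\log(1+\lambda\psi_s)\rangle+\tfrac1d\Phi_1.$$
Put $\zeta_s=\lambda\bar\psi_s-\log(1+\lambda\psi_s)+\lambda(\ell(P_s)-\ell(Z_s))$. Since $\langle u,\bar\psi_s\rangle=\langle p_s-u,\mu_s\rangle$, adding (6) and summing yields
$$\lambda\Big(\sum_s\langle p_s,\ell(P_s)\rangle-\langle u,\widehat G\rangle\Big)\le3\,\mathrm{KL}(u\|q)+\lambda^2kdb^2+\Big\langle u,\sum_s\zeta_s\Big\rangle.$$
The last term is at most $\mathrm{KL}(u\|q)+\log\langle q,e^{\sum_s\zeta_s}\rangle$.

We have $|\lambda\psi_{s,i}|\le1/2$, and the conditional second moment of $\psi_{s,i}$ is at most $(1+b)^2+4v$. So $|\zeta_{s,i}|\le C$, and its conditional mean and second moment are at most $C\lambda^2\mathcal E$. Its conditional exponential moment is then at most $e^{C\lambda^2\mathcal E}$. By Jensen's inequality, $\mathbb E\log\langle q,e^{\sum_s\zeta_s}\rangle\le C\lambda^2k\mathcal E$. Minimizing over $u$ and then taking expectations proves (5).

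**Summing over blocks.** By (3), the mix losses telescope within each parity. Their total is at most $\min_i\sum_t\ell_i(Z_t)+8(\log N)/\lambda$. Passing to $\ell(P_t)$ costs at most $\sqrt{T\log N}\le(\log N)/\lambda+\lambda T$. This proves Lemma 2.

For Theorem 1, let $\Omega=\sqrt T+\Omega_d$ and use the hint $h^{(d)}$. In both cases, Lemma 1 gives $B+\sqrt{dv}\le C\Omega$ and $T\mathcal E\le C\Omega^2$. The choice $\lambda=c/\Omega$ proves the upper bound.

For Corollary 2, note that $\mathrm{TV}_1\le\mathrm{TV}_d\le d\,\mathrm{TV}_1$. Thus $\omega_1(\tau/d)\le\omega_d(\tau)\le\omega_1(\tau)$, and $\Omega_d/\sqrt T\to\omega_*\sqrt d$. If $\mathcal P$ is compact, passing to convergent subsequences shows that $\omega_*$ is the maximum of $\|\ell(P)-\ell(Q)\|$ over pairs with the same timely law. □

### 6.5 Proof of Theorem 3

The next lemma handles one node. It shows that a slightly larger step size in the children absorbs small centered noise entirely.

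**Lemma 5** (Splitting)**.** *Let $q$ be positive, let $a,a'\in\mathbb R^N$ be fixed, and put $\theta=(1+\epsilon)^3$. Let $\xi,e$ be random vectors, possibly dependent, with $\mathbb E\xi=0$ and $\|\xi\|\le\delta$. If $c_0$ is small enough, then*
$$\mathrm{mix}_\theta(q,a)+\mathbb E\,\mathrm{mix}_\theta\big(U(q,a+e+\xi),a'\big)\le\mathrm{mix}_1(q,a+a')+\frac C\epsilon\,\mathbb E\|e\|^2.$$

*Proof.* Write $r=q^a$, $\tilde r=q^{a+e}$ and $p=U(q,a+e+\xi)$. Let $H^2(r,q)=\sum_i(\sqrt{r_i}-\sqrt{q_i})^2$, which is at most $\mathrm{KL}(r\|q)$. By (3), $\mathrm{KL}(r\|\tilde r)\le\|e\|^2/8$. Therefore
$$H^2(\tilde r,q)\le2\,\mathrm{KL}(r\|q)+\|e\|^2/4. \tag{7}$$

*Step 1: the update is almost linear in $\xi$.* Define $w$ by $p_i=(\tilde r\odot\xi)_i+\tilde r_iw_i$. We show that, pathwise,
$$|w_i|\le C\delta^2,\qquad \sum_i\tilde r_iw_i^2\le C\delta^2H^2(\tilde r,q). \tag{8}$$
Adding a constant to all coordinates of $\xi$ changes neither update. So in this step we may assume $\langle\tilde r,\xi\rangle=0$, and then $|\xi_i|\le\delta$.

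Let $\phi_i^0=\log(\tilde r_i/q_i)$ and $\iota=\log\langle\tilde r,e^{-\xi}\rangle\in[0,\delta^2/8]$. The log-ratios used by $U$ are $\phi_i=\phi^0_i-\xi_i-\iota$, and $|\phi_i-\phi_i^0|\le\delta$. In both cases of the definition, $p_i=q_ie^{\phi_i}(1+O(\delta^2))$. Thus $p_i/\tilde r_i=1-\xi_i+O(\delta^2)$, which is the first bound.

If $|\phi_i^0|\le\delta$, then coordinate $i$ is linearized, and
$$p_i/\tilde r_i=e^{-\phi_i^0}(1+\phi_i^0-\xi_i+\chi-\iota)=1-\xi_i+(\chi-\iota)+O(\delta|\phi_i^0|).$$
Together with the first bound, this gives, for every $i$,
$$|w_i-(\chi-\iota)|\le C\delta\min(|\phi_i^0|,\delta)\le C\delta\,\big|1-\sqrt{q_i/\tilde r_i}\big|.$$
Since $\langle\tilde r,w\rangle=0$, subtracting a constant from $w$ cannot decrease $\sum_i\tilde r_iw_i^2$. The second bound follows.

*Step 2: replacing $p$ by $r\odot\xi$.* Put $\beta=1+1/\epsilon$. For positive distributions $u,u'$ and $s\ge1$, Hölder's inequality gives
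$$\mathrm{mix}_{(1+\epsilon)s}(u,a')\le\mathrm{mix}_s(u',a')+\Gamma(u',u),\qquad \Gamma(u',u)=\frac1\beta\log\sum_iu_i\Big(\frac{u_i'}{u_i}\Big)^\beta\ge0. \tag{9}$$
We bound $\Gamma$ for two pairs.

First, $(\tilde r\odot\xi)_i=p_i(1+z_i)$ with $z_i=-\tilde r_iw_i/p_i$. Here $\langle p,z\rangle=0$ and $|z_i|\le2|w_i|\le1/\beta$. Using $(1+z_i)^\beta\le1+\beta z_i+\beta^2z_i^2$ and (8), we get
$$\Gamma(\tilde r\odot\xi,\,p)\le\beta\sum_ip_iz_i^2\le C\beta\delta^2H^2(\tilde r,q).$$

Second, the log-ratio of $r\odot\xi$ to $\tilde r\odot\xi$ is
$$g_i=e_i+\text{const}+\log\frac{1-\xi_i+\langle r,\xi\rangle}{1-\xi_i+\langle\tilde r,\xi\rangle}.$$
By (2), $|\langle r-\tilde r,\xi\rangle|\le\delta\|e\|/4$, so $\|g\|\le2\|e\|$. The mean of $g$ under $\tilde r\odot\xi$ is nonpositive. Hoeffding's lemma therefore gives $\Gamma(r\odot\xi,\tilde r\odot\xi)\le\beta\|e\|^2/2$.

Applying (9) twice, and then (7), yields
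$$\mathrm{mix}_\theta(p,a')\le\mathrm{mix}_{1+\epsilon}(r\odot\xi,a')+Cc_0^2\epsilon\,\mathrm{KL}(r\|q)+\frac C\epsilon\|e\|^2. \tag{10}$$

*Step 3: absorbing the noise.* Subtracting $\xi_1$ from every coordinate keeps $\xi$ centered and makes $|\xi_i|\le\delta$. Let $u=r^{a'}$, and use $u\odot\xi$ in the variational formula for the mix loss. Since $4\delta^2\le\epsilon$, Lemma 4 with zero drift gives
$$\mathbb E\,\mathrm{mix}_{1+\epsilon}(r\odot\xi,a')\le\langle u,a'\rangle+\mathrm{KL}(u\|r)=\mathrm{mix}_1(r,a').$$
Using $r$ in the variational formula also gives $\mathrm{mix}_\theta(q,a)\le\mathrm{mix}_1(q,a)-\frac\epsilon2\mathrm{KL}(r\|q)$. For small $c_0$, this cancels the divergence in (10). The identity in (3) completes the proof. □

We now analyze Algorithm 2. Let $\Omega=\max_n\Omega_n$, $L=\log(NT)$ and $\eta=c/(\Omega L^2)$, and note that $K\le CL$. For a node $I$, write $G_I=\sum_{s\in I}\ell(P_s)$.

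Fix $I$ of height $j+1$, and abbreviate $h=h^{(n_j)}$ and $\Lambda=\Lambda_{n_j}$. Decompose
$$\sum_{s\in I'}h(Z_s)=G_{I'}+A+S,\qquad A=\sum_{s\in I'}\big(\mathbb E_{P_s}h-\ell(P_s)\big).$$
Since $|I'|\le2^j\le Kn_j$, Lemma 1 gives $\|A\|^2\le CK\Omega^22^j/T$.

Each coordinate of $S$ is a martingale sum with increments bounded by $2\Lambda$ and total conditional variance at most $3K\Lambda^2$. For increments bounded by $a$ and variance at most $V$, Freedman's inequality [11] bounds the two-sided tail at $x$ by $2\exp(-x^2/(2V+2ax/3))$. Hence $\Pr(\|S\|>x\Lambda)\le2Ne^{-cx}$ for $x\ge K$. Set $S'=S\,\mathbf 1\{\|S\|>C_1L\Lambda\}$, with $C_1$ a large universal constant. Integrating the tail gives
$$\mathbb E\|S\|^2\le CL^2\Lambda^2,\qquad \mathbb E\|S'\|^2\le\Lambda^2/T.$$

We apply Lemma 5 with $a=\eta_{j+1}G_{I'}$ and $a'=\eta_{j+1}G_{I''}$.

- **Adaptive streams.** Apply it pathwise with $\xi=0$ and $e=\eta_{j+1}(A+S)$. Here $\Lambda^2\le64\,\Omega^22^j/T$.
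- **Oblivious streams.** Condition on $q_I$, which is independent of the records in $I$. Take $\xi=\eta_{j+1}(S-S'+\mathbb ES')$ and $e=\eta_{j+1}(A+S'-\mathbb ES')$. Here $\Lambda\le8\Omega$. The vector $\xi$ is centered, and $\|\xi\|\le C\eta L\Omega\le\delta$.

In both cases $\mathbb E\|e\|^2\le C\eta^2L^2\Omega^22^j/T$. Dividing the conclusion of Lemma 5 by $\eta_{j+1}$ gives
$$\mathbb E\big[\mathrm{mix}_{\eta_j}(q_{I'},G_{I'})+\mathrm{mix}_{\eta_j}(q_{I''},G_{I''})\big]\le\mathbb E\,\mathrm{mix}_{\eta_{j+1}}(q_I,G_I)+C\eta L^3\Omega^2\,\frac{2^j}T.$$
There are $K$ trees and at most $K$ values of $j$. Each tree has $2^{J-j}\le2T/2^j$ nodes of height $j+1$. The error terms therefore total at most $C\eta L^5\Omega^2$.

The mix losses of the roots sum to at most $\min_i\sum_t\ell_i(P_t)+K(\log N)/\eta$. For the leaves, note that $\ell_i(P)-\ell_l(P)\le\|\ell(P)-\ell(R^i)\|\le D$, with $R^i$ as in Section 6.3. So $\|\ell(P)\|\le D$. By (3) and Lemma 3(c), the learner's total loss exceeds the sum of the leaf mix losses by at most $C\eta TD^2\le C\eta\Omega^2$. Altogether,
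$$\mathrm{Reg}_T\le\frac{K\log N}\eta+C\eta L^5\Omega^2\le CL^4\Omega.\qquad\square$$

### 6.6 Proof of Theorem 4

Lemma 1 gives $|g^m_{s,i}|\le C\Omega$ for every $m$. The map $w\mapsto w+a(1-4w^2)$ preserves $[-\frac12,\frac12]$ when $|a|\le1/4$. So all $w^m_{s,i}$ lie in this interval, $p_s$ is a distribution, and $|Y^m|\le d/2$.

In a block, let $\widehat G=\sum_s\ell(Z_s)$ and $X_i=\sum_sr_{s,i}$. The learner's realized loss is $\langle q,\widehat G\rangle-\sum_m\pi_mY^m$. Since $\langle q,X\rangle=0$ and $\eta|X_i|\le1$, we have
$$\langle q,\widehat G\rangle\le\mathrm{mix}_\eta(q,\widehat G)+\eta\sum_iq_iX_i^2.$$
Let $m$ index the true class. Comparing the total weight with the weight of $m$, and using $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, gives the Prod bound [4]
$$\sum_{\text{blocks}}\sum_l\pi_lY^l\ge\sum_{\text{blocks}}\big(Y^m-\eta(Y^m)^2\big)-\frac{2\log M}\eta.$$
Fix $i$, drop the indices $m$ and $i$, and put $Y=\sum_sw_sr_s$. We show that, conditionally on the past, a block of length $k$ satisfies
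$$\mathbb E[\eta X^2-Y+\eta Y^2]\le C\eta k(1+db^2),\qquad b=18\,\Omega_d(\mathcal P_m)/\sqrt{dT}\le36. \tag{11}$$
Given (11), average over $i$ with weights $q_i$, apply Jensen's inequality to $(Y^m)^2$, and telescope the mix losses. This yields $\mathrm{Reg}_T\le2\log(NM)/\eta+C\eta\Omega^2$, which proves the theorem.

To prove (11), let $\mu_s=\mathbb Er_s$, $A_s=\sum_{u=s}^k\mu_u$ and $\Sigma=\sum_{s\ge2}A_s^2$. By Lemma 1, $|\mathbb Eg_s-\mu_s|\le b$ and $\mathbb Eg_s^2\le C\Omega^2/d$. Since $g_s$ is independent of $w_s$,
$$|\mathbb Ew_{s+1}^2-\mathbb Ew_s^2|\le C(\eta+\eta^2\Omega^2/d)\le1/(64d).$$
Consequently the numbers $\gamma_s=(1+s/d)(1-4\mathbb Ew_s^2)$ lie in $[1,2]$ and increase by at least $1/(2d)$ per round. Summation by parts gives
$$Y=\sum_sw_s(r_s-\mu_s)+\sum_s(w_{s+1}-w_s)A_{s+1}. \tag{12}$$
Hence $\mathbb EY=2\eta\sum_s\gamma_sA_{s+1}\mathbb Eg_s$. Using $2\mu_sA_{s+1}=A_s^2-A_{s+1}^2-\mu_s^2$, we obtain
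$$\frac{\mathbb EY}\eta\ge A_1^2+\frac\Sigma{2d}-2k-4b\sum_s|A_{s+1}|\ge A_1^2+\frac\Sigma{4d}-2k-16kdb^2.$$
Split the second sum in (12) into its predictable and martingale parts. Their second moments are at most $C\eta^2d\Sigma$ and $C\eta^2\Omega^2\Sigma/d$. The first sum has second moment at most $k$. So $\mathbb EY^2\le Ck+\Sigma/(4d)$. Finally, $\mathbb EX^2\le A_1^2+k$, and these three bounds give (11). □

## 7 EXAMPLE

Consider label shift with timely features and a fixed label delay. The label $y\in\{\pm1\}$ has an arbitrary mean $\vartheta$. The feature $x\in\{\pm1\}$ equals $y$ with probability $(1+\sigma)/2$, independently of $y$, where $0<\sigma\le1/2$. We use zero-one loss and the predictors $+1$, $-1$ and $x$. These include a Bayes rule for every $\vartheta$.

Two laws whose means differ by $\Delta>0$ have $\|\ell(P)-\ell(Q)\|=\Delta$. With $\alpha=1/4$, the mixture in Definition 1 can always be given mean $\sigma$, where the predictors $+1$ and $x$ tie. So $\kappa=1/8$ works for every $\sigma$.

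The test $g=\pm x/\sqrt d$ and the bound $|f|\le\sigma\Delta$ give $\frac12\sigma\Delta\sqrt d\le\rho\le\sigma\Delta\sqrt d$. By Lemma 3, $\omega_d(\tau)$ has order $\min\{1,\tau/(\sigma\sqrt d)\}$ for $\tau\le1/2$. Theorem 1 now gives, with universal constants,
$$\mathcal R_T^{\text{oblivious}}\asymp\sqrt T+\sqrt d\,\min\{\sqrt T,1/\sigma\},\qquad \mathcal R_T^{\text{adaptive}}\asymp\sqrt T\,\min\{\sqrt d,1/\sigma\}.$$

The table evaluates these rates at $d=\sqrt T$ and $\sigma=T^{-1/4}$. Its first row is Theorem 1 with an empty timely view, and its second row is the case $d=T$.

| Feedback used | Oblivious | Adaptive |
|---|---|---|
| Completed examples only | $T^{3/4}$ | $T^{3/4}$ |
| Timely features only | $T^{3/4}$ | $T^{3/4}$ |
| Both | $T^{1/2}$ | $T^{3/4}$ |

In this regime the pending features cannot estimate the sum of the pending losses with worst-case error $o(d)$. The earlier bounds listed in Section 2 therefore give no better than $T^{3/4}$. Against oblivious streams, Algorithm 1 attains the rate of learning without delay.

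## 8 CONCLUSION

The value of the timely half of an asynchronous stream is determined by a two-point testing modulus. This modulus gives the minimax regret, supplies rate-optimal hints by duality, and separates oblivious from adaptive streams.

Some gaps remain. We have not determined the sharp dependence on $N$ and $\kappa$, and Theorem 3 loses logarithmic factors. The program (1) may be infinite-dimensional, and we make no general claim about its computational cost. We also leave open a dimension-free characterization for general convex losses.
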